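# COARSE WARM STARTS: THE PRECISION LAW OF SUBSPACE-PRESERVING STATE COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-bit versions of Muon and Scion split the momentum buffer into low-rank factors and a residual. They refresh the factors by one subspace iteration, started from a rounded copy of the previous factor. We determine how closely this loop follows the best low-rank approximation, as a function of the rounding level. Let the buffer have norm at most one and move by at most $\delta$ per step, possibly in reaction to everything the algorithm has done. Let $\eta$ be the rank ratio, and let dithered rounding produce Gaussian errors of relative size $\varepsilon$. Once the rank is at least $6/\sqrt\delta$, the worst-case long-run excess error over the truncated singular value decomposition (SVD), per retained direction, is

$$\Theta\Big(\min\Big\{1,\ \varepsilon^2+\big(\delta^2/(\eta\varepsilon^2)\big)^{1/3}\Big\}\Big).$$

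The constants are absolute, and neither a spectral gap nor oversampling is needed. Precision is therefore harmful beyond a point. The best rounding level is $\varepsilon\asymp(\delta^2/\eta)^{1/8}$, which gives excess $\Theta(\sqrt\delta\,\eta^{-1/4})$. An exact warm start has constant worst-case excess however slowly the buffer moves.

## 1 INTRODUCTION

Spectral optimizers keep one exponential moving average (EMA) of gradients for each weight matrix. MuonGRASP (Wu et al., 2026) and SPARQ (Anonymous, 2027) compress this buffer into 8-bit low-rank factors and a 4-bit residual. The format pays off when the factors capture the dominant singular subspace, since the residual is then small. To avoid an SVD, both methods run a single subspace iteration per training step. SPARQ starts it from the quantized right factor of the previous step.

The analysis of SPARQ assumes a bound on the reconstruction error and does not examine which subspace is found. Existing theory does not settle this either. Analyses of noisy or drifting power iterations usually need a spectral gap, and they treat noise as something to be minimized. Moreover, the buffer is not fixed in advance. Rounding errors re-enter the EMA and affect later gradients, so the tracked matrix depends on the tracker's own randomness. This leads to our question:

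*"How precisely should the warm start be stored if the dominant subspace is to be preserved?"*

**Contributions.** (1) We show that accurate warm starts fail under every rounding rule. With exact arithmetic, a fixed periodic sequence of diagonal matrices already causes constant excess error. (2) We prove that a coarsely rounded warm start competes with the truncated SVD of the same rank, for every slowly moving adaptive sequence. To our knowledge, this is the first such guarantee that is free of both spectral gaps and dimension factors at a fixed rank ratio. (3) We prove a matching lower bound, which determines the dependence on precision, speed and rank ratio up to absolute constants. Appendix A discusses earlier work.

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the operator norm, and $c,C$ for positive absolute constants. The buffers are $B_0,B_1,\ldots\in\mathbb R^{m\times p}$. The retained rank is $\kappa\le\min\{m,p\}$, and $\eta:=\kappa/p$. The matrix $\mathrm{orth}(Y)$ has $\kappa$ orthonormal columns whose span contains the range of $Y$. We study

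$$Q_k=\mathrm{orth}(Z_k+\Xi_k),\qquad P_k=\mathrm{orth}(B_kQ_k),\qquad R_k=B_k^\top P_k. \tag{1}$$

Here $\Xi_k$ is the rounding error. The *warm start* $Z_k\in\mathbb R^{p\times\kappa}$ has singular values in $[1/2,1]$, and for $k\ge2$ its range contains that of $R_{k-1}$. All results hold for every such choice.

One can always take $Z_k=\mathrm{orth}(R_{k-1})$. If $m\ge p$ and the buffers have singular values in $[1/2,1]$, one can also take $Z_k=R_{k-1}$, which is the recursion of SPARQ. All our hard instances have this property.

We call the sequence *$\delta$-slow*, for $0<\delta\le1$, if $\|B_k\|\le1$ and $\|B_k-B_{k-1}\|\le\delta$ for all $k$. The *excess* compares the residual with the smallest one attainable at rank $\kappa$:

$$\mathcal E_k:=\frac1\kappa\Big(\|B_k-P_kR_k^\top\|_F^2-\sum_{i>\kappa}\sigma_i(B_k)^2\Big)=\frac1\kappa\Big(\sum_{i\le\kappa}\sigma_i(B_k)^2-\|P_k^\top B_k\|_F^2\Big). \tag{2}$$

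It lies in $[0,1]$ when $\|B_k\|\le1$.

### 2.1 Why Accurate Warm Starts Fail

Suppose that $m\ge p\ge2\kappa$ and that the errors are arbitrary subject to $\|\Xi_k\|\le\varepsilon\le1/16$. This includes round-to-nearest and exact arithmetic. A buffer that moves faster than the rounding can undo it.

**Proposition 2.1.** *There is a $\delta$-slow sequence, with $B_k$ chosen after $Q_k$, for which $P_k$ is always orthogonal to the dominant left singular subspace and $\mathcal E_k\ge\min\{1/2,\delta/(4\varepsilon)\}$.*

Failure does not require such a reaction. A direction that has been suppressed for a long time needs a long time to return, and only the rounding error limits how far it is suppressed.

**Proposition 2.2.** *If $\varepsilon\le\min\{c,\delta\}$, there is a fixed periodic $\delta$-slow sequence of diagonal matrices such that, for every initialization and all such errors,*

$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathcal E_k\ge c\min\big\{1,\sqrt{\delta\log(1/\varepsilon)}\big\}.$$

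Both bounds increase as the rounding becomes finer. This suggests rounding the warm start coarsely on purpose.

## 3 THE COARSE WARM START

Fix a level $\varepsilon$ and put $s:=\varepsilon/\sqrt p$. For each entry $z$, independently draw $u$ uniform on $[-1/2,1/2]$ and the length $\chi$ of a standard Gaussian vector in $\mathbb R^3$. Define

$$\mathrm{Round}_\varepsilon(z):=2s\chi\,\Big(\mathrm{round}\Big(\frac z{2s\chi}+u\Big)-u\Big). \tag{3}$$

Only the integer is stored, and $(u,\chi)$ is shared randomness. Given $\chi$, the error is uniform on $[-s\chi,s\chi]$ whatever $z$ is. A coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$, so the error is exactly $N(0,s^2)$. This quantizer is known (Agustsson & Theis, 2020). An orthonormal basis has entries of root-mean-square size $p^{-1/2}$, so storing it takes $\log_2(1/\varepsilon)+O(1)$ bits per entry on average.

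**Algorithm 1** Compression step with a coarse warm start

**Require:** buffer $B_k$, stored warm start $\widetilde Z_k$, level $\varepsilon$

1. $Q_k\leftarrow\mathrm{orth}(\widetilde Z_k)$; $\ P_k\leftarrow\mathrm{orth}(B_kQ_k)$; $\ R_k\leftarrow B_k^\top P_k$
2. Store $P_k$, $R_k$ and $B_k-P_kR_k^\top$ with any quantizers
3. Store $\widetilde Z_{k+1}\leftarrow\mathrm{Round}_\varepsilon(\mathrm{orth}(R_k))$

The change from SPARQ is that the warm start has its own precision. This costs one more $p\times\kappa$ low-bit array and no further multiplication by the buffer.

## 4 THEORETICAL ANALYSIS

We first bound the excess through a potential function, and then show that the bound is attained. The proofs are in Appendix B.

**Assumption 4.1.** *There is a filtration $(\mathcal F_k)_{k\ge0}$ to which $B_k$, $\Xi_k$ and $Z_{k+1}$ are adapted. The matrix $\Xi_k$ is independent of $\mathcal F_{k-1}$ and has independent $N(0,s^2)$ entries, where $s=\varepsilon/\sqrt p$ and $0<\varepsilon\le1/16$.*

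Thus $B_k$ may depend on the whole past and on the current error $\Xi_k$. Throughout, let

$$\gamma:=\big(\delta^2/(\eta\varepsilon^2)\big)^{1/3}.$$

### 4.1 Tracking Without a Spectral Gap

A *gauge* is a nondecreasing function $\phi:[0,\infty)\to[0,1]$ such that $\lambda e^{-\phi(\lambda)}$ is nondecreasing. Define

$$\mathcal E_k^\phi:=\frac1\kappa\Big(\sum_{i\le\kappa}\phi(\sigma_i(B_k)^2)-\operatorname{tr}P_k^\top\phi(B_kB_k^\top)P_k\Big).$$

The gauge $\min\{\lambda,1\}$ gives $\mathcal E_k$ when $\|B_k\|\le1$.

Fix a gauge and a scale $\tau\in[s,1]$. For a matrix $B$, put $A=B^\top B$ and $\mu=\phi(\sigma_\kappa(B)^2)$. Define the nondecreasing functions

$$\ell_+=\max\{\phi-\mu,0\},\qquad \ell_-=\min\{\phi-\mu,0\},\qquad G_\pm=(1+\ell_\pm^2/\tau^2)^{\pm1}.$$

The matrices $\Lambda_\pm:=\ell_\pm(A)$ satisfy

$$\|\Lambda_\pm\|\le1,\qquad\operatorname{rank}\Lambda_+\le\kappa,\qquad\operatorname{rank}\Lambda_-\le p-\kappa. \tag{4}$$

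Let $\zeta_+=\operatorname{tr}\Lambda_+$ and $\zeta_-=0$. With $B=B_k$, the excess splits as

$$\kappa\,\mathcal E_k^\phi=r_k^++r_k^-,\qquad r_k^\pm:=\zeta_\pm-\operatorname{tr}P_k^\top\ell_\pm(B_kB_k^\top)P_k. \tag{5}$$

The first part measures strong directions that were missed, and the second measures weak directions that were kept. For orthonormal $Q$, define a potential and a look-ahead version of it:

$$F_\pm(Q,B)=\log\det Q^\top G_\pm(A)Q,\qquad H_\pm(Q,B)=\log\det Q^\top G_\pm(A)e^{\Lambda_\pm}Q-\zeta_\pm.$$

The next three lemmas describe the effects of the iteration, the motion of the buffer, and the rounding.

**Lemma 4.2.** *For every $k\ge1$,*

$$F_\pm(\mathrm{orth}(Z_{k+1}),B_k)\ge H_\pm(Q_k,B_k)+r_k^\pm.$$

**Lemma 4.3.** *For all orthonormal $Q$ and all $B,B'$,*

$$|H_\pm(Q,B)-H_\pm(Q,B')|\le\frac{C\kappa}\tau\,\|\phi(B^\top B)-\phi(B'^\top B')\|.$$

**Lemma 4.4.** *Fix $B$, and fix $Z$ with singular values in $[1/2,1]$. For $\Xi$ distributed as in Assumption 4.1,*

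$$\mathbb E\,H_\pm(\mathrm{orth}(Z+\Xi),B)\ge F_\pm(\mathrm{orth}(Z),B)-16\kappa\varepsilon^2-C\tau^2/s^2.$$

Lemma 4.4 is the main step. At a wrong invariant subspace, $H_\pm$ can lie below $F_\pm$ by order $\kappa$. Rounding raises the potential at a rate quadratic in this deficit, because it couples every missed direction to every wrongly kept one.

**Theorem 4.5 (Upper bound).** *Suppose that Assumption 4.1 holds and that $\phi$ is a gauge with*

$$\frac1n\sum_{k=1}^n\mathbb E\|\phi(B_k^\top B_k)-\phi(B_{k-1}^\top B_{k-1})\|\le2\delta,\qquad 0<\delta\le1.$$

*Then*

$$\frac1n\sum_{k=1}^n\mathbb E\,\mathcal E_k^\phi\le C\Big[\varepsilon^2+\Big(\frac{\delta^2}{\eta\varepsilon^2}\Big)^{1/3}+\frac1\kappa+\frac1n\log\frac1{\eta\varepsilon\delta}\Big]. \tag{6}$$

*In particular, Eq. 6 holds for $\mathcal E_k$ along every $\delta$-slow sequence.*

Other gauges are useful when a few singular values dominate. For $\phi(\lambda)=\lambda/(\lambda+\nu^2)$, the excess measures how well the directions above level $\nu$ are captured. The hypothesis then follows from $\|B_k-B_{k-1}\|\le2\delta\nu$, with no bound on $\|B_k\|$.

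### 4.2 Sharpness and the Optimal Precision

**Theorem 4.6 (Lower bound).** *Let $m\ge p\ge2\kappa$ and $\kappa\ge2\log(16/\delta)$. For rounding errors as in Assumption 4.1, there is an adapted $\delta$-slow sequence with singular values in $[1/2,1]$ such that*

$$\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\,\mathcal E_k\ge c\min\{1,\varepsilon^2+\gamma\}.$$

**Corollary 4.7 (Precision law).** *Let $m\ge p\ge2\kappa$ and $\kappa\ge6/\sqrt\delta$. Under Assumption 4.1, the supremum over adapted $\delta$-slow sequences satisfies*

$$\sup\ \limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\,\mathcal E_k\asymp\min\Big\{1,\ \varepsilon^2+\Big(\frac{\delta^2}{\eta\varepsilon^2}\Big)^{1/3}\Big\}.$$

*If $\varepsilon_\star:=(\delta^2/\eta)^{1/8}\le1/16$, the minimum over $\varepsilon$ has order $\sqrt\delta\,\eta^{-1/4}$, and $\varepsilon_\star$ attains this order.*

The best warm start thus has about $\frac14\log_2(\sqrt\eta/\delta)$ bits per entry. At four times that many bits, the worst-case excess is constant.

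## 5 CONSEQUENCES FOR SPARQ

In SPARQ, $B_1=g_1$ and $B_k=\alpha g_k+(1-\alpha)(B_{k-1}+e_{k-1})$, where $g_k$ is the gradient and $e_k$ is the storage error. The published error floor is proportional to the storage error divided by $\alpha$. We therefore consider storage errors of order $\alpha$.

**Corollary 5.1.** *Let $0<\alpha\le1/8$.*

*(i) Let $m\ge p\ge2\kappa$. Suppose the quantizers ensure $\|e_k\|\le\alpha$ and $\|\widetilde R_k-R_k\|\le\alpha/2$ whenever $\|B_k\|\le1$. Under SPARQ's rule $Q_k=\mathrm{orth}(\widetilde R_{k-1})$, there are adaptive gradients with $\|g_k\|\le3$ for which $P_k$ is orthogonal to the dominant subspace at every step, although $\sigma_\kappa(B_k)=2\sigma_{\kappa+1}(B_k)$.*

*(ii) Run Algorithm 1 with $\varepsilon=\min\{1/16,(\alpha^2/\eta)^{1/8}\}$. For all adaptive gradients and storage errors with $\|g_k\|\le1/2$ and $\|e_k\|\le\alpha/2$,*

$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\,\mathcal E_k\le C\big(\sqrt\alpha\,\eta^{-1/4}+1/\kappa\big).$$

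Part (ii) extends to other gradient scales by rescaling. It also bears on the reconstruction error that SPARQ takes as given. Suppose the quantizers satisfy $\mathbb E\|e_k\|_F^2\le\omega^2\,\mathbb E\|B_k-P_kR_k^\top\|_F^2+q_0^2$. In long-run average, Algorithm 1 then attains the bound that exact SVDs of the same buffers would give, up to an additive $C\omega^2(\kappa\sqrt\alpha\,\eta^{-1/4}+1)$.

## 6 CONCLUSION

Reconstruction and tracking need different precisions. Reconstruction benefits from an accurate factor, while worst-case tracking needs a coarse one, and Corollary 4.7 gives the exact order of the trade-off.

The sharp law is proved for Gaussian rounding errors and for rank at least $6/\sqrt\delta$. The constants are not optimized, so it gives no numerical recommendation at $\alpha=0.1$, and we report no experiments. The hard gradient sequences are not claimed to arise from a fixed objective. Finally, we count storage error as adversarial motion. Whether unbiased storage errors much larger than $\alpha$ can replace the coarse warm start remains open.

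## A RELATED WORK

**Warm starts in optimizers.** PowerSGD uses one warm-started step per iteration (Vogels et al., 2019). Xie et al. (2025) show that it can lock onto a wrong subspace, and repair it by periodic SVDs. Propositions 2.1 and 2.2 quantify such failures for slow motion and nonzero rounding. Nakamori et al. (2026) analyze a related tracker under an amortized contraction assumption.

**Noisy and gap-free power methods.** Hardt & Price (2014) and Aguié et al. (2026) require noise that is small relative to a spectral gap. Bienstock et al. (2022) allow the covariance to drift, again with a gap. The gap-free guarantees of Musco & Musco (2015), Allen-Zhu & Li (2017) and Gu et al. (2026) concern a fixed target. Adil & Saranurak (2024) maintain a top eigenvector under decreasing updates chosen in advance.

The closest work is Luo et al. (2026), who perturb Oja's iteration and bound its regret against comparator projectors that move slowly in Frobenius norm. Our comparator is the optimal subspace at each step. Without a gap, that subspace can jump even when the matrix barely moves.

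**Borrowed ideas.** Keeping every alternative slightly alive is the fixed-share idea of Herbster & Warmuth (1998). The scale in Proposition 2.2 is that of bifurcation delay under noise (Berglund & Gentz, 2002). Determinants serve as progress measures in Zhang & Balzano (2016). The adversary of Theorem 4.6 is modeled on power-limited stabilization of an unstable linear system (Braslavsky et al., 2007).

## B COMPLETE THEORETICAL ANALYSIS

### B.1 Theoretical Preliminaries

**Gaussian norms.** An $n_1\times n_2$ standard Gaussian matrix $\Gamma$ satisfies

$$\mathbb P(\|\Gamma\|\ge\sqrt{n_1}+\sqrt{n_2}+t)\le e^{-t^2/2}\qquad(t\ge0) \tag{7}$$

(Davidson & Szarek, 2001). Under Assumption 4.1 we have $2\sqrt p\le1/(8s)$, so

$$\mathbb P(\|\Xi_k\|\ge1/4)\le e^{-1/(128s^2)}\le e^{-2p}. \tag{8}$$

**Overlaps.** Let $V,Q\in\mathbb R^{p\times\kappa}$ be orthonormal, with $p\ge2\kappa$. Their *overlaps* are the singular values $x_i=\sin\theta_i$ of $V^\top Q$. The range of $Q$ has an orthonormal basis $\sin\theta_i\,v_i+\cos\theta_i\,w_i$, where the vectors $v_i\in\operatorname{range}V$ and $w_i\perp\operatorname{range}V$ are orthonormal.

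Multiplying $Q$ by $I+(b-1)VV^\top$ therefore multiplies every $\tan\theta_i$ by $b$. The overlaps become

$$\psi_b(x_i),\qquad\psi_b(x):=\frac{bx}{\sqrt{1-x^2+b^2x^2}}.$$

The projector onto the range moves by $\max_i|\sin(\theta_i-\theta_i')|$, where $\theta'_i$ are the new angles. The same holds with $V$ and $Q$ exchanged. The maps $\psi_b$ are nondecreasing, $\psi_b\circ\psi_{b'}=\psi_{bb'}$, and $\psi_b(x)\le\max\{1,b\}x$. Since $(1+b^2)/2\ge b$,

$$\psi_b(x)\le\sqrt b\,x\qquad\text{for }b\le1,\ x\le1/\sqrt2. \tag{9}$$

**Bounded errors.** If $\sigma_{\min}(Z)\ge1/2$ and $\|\Xi\|\le1/4$, the orthogonal projectors onto the two ranges satisfy

$$\|\Pi_{Z+\Xi}-\Pi_Z\|=\|(I-\Pi_Z)\,\mathrm{orth}(Z+\Xi)\|\le\frac{\|\Xi\|}{\sigma_{\min}(Z+\Xi)}\le4\|\Xi\|. \tag{10}$$

All hard instances are written for $m=p$. For $m>p$, append zero rows.

### B.2 Proof of Proposition 2.1

Let $a=\min\{1/2,\delta/(4\varepsilon)\}$, and choose an orthonormal $V_0$ with $V_0^\top Z_1=0$. Set

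$$V_k=\mathrm{orth}\big((I-Q_kQ_k^\top)V_{k-1}\big),\qquad B_k=(1-a)I+aV_kV_k^\top.$$

Suppose that $V_{k-1}^\top Z_k=0$. By Eq. 10, $\|V_{k-1}^\top Q_k\|\le4\varepsilon<1$. So the projector onto $V_k$ differs from the previous one by at most $4\varepsilon$, and $\|B_k-B_{k-1}\|\le\delta$.

Since $B_kQ_k=(1-a)Q_k$, both $P_k$ and $Z_{k+1}$ have the range of $Q_k$, which is orthogonal to $V_k$. This continues the induction and gives $\mathcal E_k=1-(1-a)^2\ge a$. □

### B.3 Proof of Proposition 2.2

Let $V$ consist of the first $\kappa$ coordinate vectors. Put

$$a=\tfrac18\min\{1,\sqrt{\delta\log(1/\varepsilon)}\},\qquad L=\lceil2a/\delta\rceil,\qquad B_k=2^{-1/2}\big(I+(e^{a_k}-1)VV^\top\big).$$

In each period, $a_k$ stays at $-a$ for $5L$ steps, rises linearly for $L$ steps, stays at $a$ for $L$ steps, and falls linearly for $L$ steps. The sequence is $\delta$-slow, with singular values in $[1/2,1]$. For small $\varepsilon\le\delta$, we have $\varepsilon/a\le8\sqrt\varepsilon$ and $e^{4aL}\le2\varepsilon^{-1/8}$.

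Let $x_k$ be the $\lceil\kappa/2\rceil$-th largest overlap of $V$ and $P_k$. Passing from $P_k$ to $P_{k+1}$ takes a multiplication by $B_k$, a rounding, and a multiplication by $B_{k+1}$. By Eq. 10 and Weyl's inequality, the rounding changes each overlap by at most $4\varepsilon$. Hence $x_{k+1}\le e^{2a}(x_k+4\varepsilon)$ always. If $a_k=a_{k+1}=-a$ and $x_k\le1/2$, then Eq. 9 gives $x_{k+1}\le e^{-a}x_k+4\varepsilon\le1/2$.

Suppose first that $x_k>1/2$ during the first $L$ steps of a period. At these steps,

$$\mathcal E_k=\tfrac12(1-e^{-2a})\,\|V^\top P_k\|_F^2/\kappa\ge a/16.$$

Otherwise, $x_k\le\frac12e^{-4aL}+8\varepsilon/a$ at step $5L$. For the next $2L$ steps,

$$x_k\le\tfrac12+12e^{4aL}\varepsilon/a\le\tfrac12+192\,\varepsilon^{3/8}\le\tfrac34.$$

During the $L$ steps held at $a$, it follows that

$$\mathcal E_k=\tfrac12(e^{2a}-1)\big(1-\|V^\top P_k\|_F^2/\kappa\big)\ge a/16.$$

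In both cases, the mean excess over the period is at least $a/128$. □

### B.4 Proof of Lemma 4.2

We first prove a comparison of eigenvalues. Let $P$ and $Q$ be orthonormal with $\operatorname{range}(BQ)\subseteq\operatorname{range}P$. Let $f$ be nondecreasing on $[0,\infty)$, and let $w>0$ be such that $\lambda/w(\lambda)$ is nondecreasing. Put $\bar Q=w(A)^{1/2}Q\,(Q^\top w(A)Q)^{-1/2}$. We claim that the $j$-th largest eigenvalues satisfy

$$\lambda_j\big(P^\top f(BB^\top)P\big)\ge\lambda_j\big(\bar Q^\top f(A)\bar Q\big)=:\theta. \tag{11}$$

This is clear if $\theta\le f(0)$. Otherwise, take a $j$-dimensional subspace $\mathcal S\subseteq\operatorname{range}Q$ on which $x^\top w(A)f(A)x\ge\theta\,x^\top w(A)x$. The map $B$ is injective on $\mathcal S$, because on its kernel the ratio of these two forms is $f(0)$.

For nonzero $x\in\mathcal S$, give the eigenvalue $\lambda_i$ of $A$ probability proportional to $w(\lambda_i)x_i^2$, where the $x_i$ are coordinates in an eigenbasis. The nondecreasing functions $f$ and $\lambda/w$ have nonnegative covariance under this law. Therefore $x^\top Af(A)x\ge\theta\,x^\top Ax$. Since $B^\top f(BB^\top)B=Af(A)$, the Rayleigh quotient of $f(BB^\top)$ is at least $\theta$ on $B\mathcal S\subseteq\operatorname{range}P$. The Courant–Fischer theorem gives Eq. 11.

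Now fix a sign, and drop it and the index $k$ from the notation. The weight $w=e^\ell$ is allowed, because $\lambda e^{-\ell_\pm}=e^\mu\cdot\lambda e^{-\phi}\cdot e^{\ell_\mp}$ is nondecreasing. Apply Eq. 11 with $f=G$, first to $B^\top$ with weight $1$ and then to $B$ with weight $e^\ell$:

$$\begin{aligned}F(\mathrm{orth}(Z_{k+1}),B)&\ge\log\det P^\top G(BB^\top)P\\&\ge\log\det Q^\top G(A)e^\Lambda Q-\log\det Q^\top e^\Lambda Q.\end{aligned}$$

Jensen's inequality, applied to each eigenvector of $\bar Q^\top e^{-\Lambda}\bar Q$, and Eq. 11 with $f=\ell$ give

$$\log\det Q^\top e^\Lambda Q=-\log\det\bar Q^\top e^{-\Lambda}\bar Q\le\operatorname{tr}\bar Q^\top\Lambda\bar Q\le\operatorname{tr}P^\top\ell(BB^\top)P=\zeta-r.$$

Combining the two displays proves the lemma. □

### B.5 Proof of Lemma 4.3

Let $X=\phi(A)-\mu I$, define $X'$ likewise from $B'$, and put $d=\|X-X'\|$. Weyl's inequality gives $d\le2\|\phi(A)-\phi(A')\|$.

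The matrix $\Lambda_+$ is the Frobenius projection of $X$ onto the positive semidefinite cone, and projections onto closed convex sets are firmly nonexpansive. The difference $D=\Lambda_+-\Lambda'_+$ has rank at most $2\kappa$. Its nuclear norm thus satisfies

$$\|D\|_*^2\le2\kappa\|D\|_F^2\le2\kappa\langle D,X-X'\rangle\le2\kappa d\,\|D\|_*.$$

So $\|D\|_*\le2\kappa d$, and $|\zeta_\pm-\zeta'_\pm|\le2\kappa d$. Let $\|\cdot\|_{(\kappa)}$ denote the sum of the $\kappa$ largest singular values. Since $\Lambda_-=X-\Lambda_+$, we have $\|\Lambda_\pm-\Lambda'_\pm\|_{(\kappa)}\le3\kappa d$ for both signs.

Let $\Lambda$ move linearly from $\Lambda_\pm$ to $\Lambda'_\pm$ in unit time, so that $\|\Lambda\|\le1$ throughout. Put $N=I+\mathrm i\Lambda/\tau$ and $Y=e^{\Lambda/2}N^{\pm1}$. At the endpoints, $Y^*Y$ is the matrix in the definition of $H_\pm$. If $\Pi$ is the rank-$\kappa$ orthogonal projector onto $\operatorname{range}(YQ)$, then

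$$\Big|\frac d{dt}\log\det Q^\top Y^*YQ\Big|=2\,\big|\operatorname{Re}\operatorname{tr}(\Pi\dot YY^{-1})\big|\le2\|\dot YY^{-1}\|_{(\kappa)}.$$

The product rule gives

$$\dot YY^{-1}=\frac12\int_0^1e^{u\Lambda/2}\dot\Lambda e^{-u\Lambda/2}\,du+e^{\Lambda/2}Me^{-\Lambda/2},$$

where $M$ is $\dot NN^{-1}$ or $-N^{-1}\dot N$ according to the sign. As $\|N^{-1}\|\le1$, we obtain $\|\dot YY^{-1}\|_{(\kappa)}\le e(1/2+1/\tau)\cdot3\kappa d$. Integrating and using $\tau\le1$ completes the proof. □

### B.6 Proof of Lemma 4.4

Fix a sign. We introduce the noise and the look-ahead factor simultaneously. For $t\in[0,1]$ and full-rank $Y\in\mathbb R^{p\times\kappa}$, let $K_t=G(A)e^{t\Lambda}$ and

$$h(t,Y)=\log\det Y^\top K_tY-\log\det Y^\top Y-t\zeta.$$

Then $h(0,Y)=F(\mathrm{orth}(Y),B)$ and $h(1,Y)=H(\mathrm{orth}(Y),B)$. We show that, whenever the singular values of $Y$ lie in $[1/4,5/4]$,

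$$\partial_th+\frac{s^2}2\Delta_Yh\ge-16\kappa\varepsilon^2-C\tau^2/s^2. \tag{12}$$

Write $K=K_t$ and $S=Y^\top KY$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(K^{1/2}Y)$, and $J$ the one onto $\operatorname{range}\Lambda$. Put $\Omega=I-\Pi$ for the sign $+$, and $\Omega=\Pi$ for the sign $-$. Define

$$D=K^{\pm1}-I=(I+\Lambda^2/\tau^2)e^{t|\Lambda|}-I,$$

$$u=\operatorname{tr}J\Omega,\qquad T=\operatorname{tr}D\Omega,\qquad y=\sqrt{uT}.$$

We have $\Lambda^2/\tau^2\preceq D\preceq6J/\tau^2$. Hence $T\le6u/\tau^2$, which implies $T\le3y/\tau$.

*The time derivative.* By the Cauchy–Schwarz inequality,

$$\partial_th=\operatorname{tr}\Lambda\Pi-\zeta=-\operatorname{tr}|\Lambda|\Omega\ge-\sqrt{u\operatorname{tr}\Lambda^2\Omega}\ge-\tau y. \tag{13}$$

*The Laplacian.* Half the second derivative of $\log\det Y^\top KY$ in a direction $E$ is

$$\operatorname{tr}\big(S^{-1}E^\top(K-KYS^{-1}Y^\top K)E\big)-\operatorname{tr}\big((S^{-1}Y^\top KE)^2\big).$$

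Summing over the coordinate directions gives

$$\tfrac12\Delta_Y\log\det Y^\top KY=\operatorname{tr}\big(K(I-\Pi)\big)\operatorname{tr}S^{-1}-\|KYS^{-1}\|_F^2. \tag{14}$$

For $K=I$, this equals $(p-\kappa-1)\operatorname{tr}(Y^\top Y)^{-1}\le16\kappa(p-1)$.

Let $O=KYS^{-1}Y^\top=K^{1/2}\Pi K^{-1/2}$. The bounds on the singular values of $Y$ give

$$\operatorname{tr}S^{-1}\ge\tfrac12\operatorname{tr}(YS^{-1}Y^\top)=\tfrac12\operatorname{tr}K^{-1}\Pi,\qquad\|KYS^{-1}\|_F^2\le16\|O\|_F^2.$$

We claim that

$$\operatorname{tr}\big(K(I-\Pi)\big)\operatorname{tr}(K^{-1}\Pi)\ge y^2,\qquad\|O\|_F^2\le\kappa+T. \tag{15}$$

For the sign $+$, we have $\operatorname{tr}K(I-\Pi)=p-\kappa+T$. Since $K^{-1}\succeq I-J$, Eq. 4 gives $\operatorname{tr}K^{-1}\Pi\ge\kappa-\operatorname{rank}J+u\ge u$. Since $K\succeq I$ and $\operatorname{tr}O=\kappa$,

$$p-2\kappa+\|O\|_F^2=\|I-O\|_F^2=\|K^{1/2}\Omega K^{-1/2}\|_F^2\le p-\kappa+T.$$

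For the sign $-$, we have $\operatorname{tr}K^{-1}\Pi=\kappa+T$. Since $K\succeq I-J$, Eq. 4 gives $\operatorname{tr}K(I-\Pi)\ge p-\kappa-\operatorname{rank}J+u\ge u$. Since $K\preceq I$, we get $\|O\|_F^2\le\|\Pi K^{-1/2}\|_F^2=\kappa+T$. This proves Eq. 15 for both signs.

Combining Eqs. 13–15, and using $s\le\tau$ and $s^2p=\varepsilon^2$, we obtain

$$\begin{aligned}\partial_th+\frac{s^2}2\Delta_Yh&\ge-\tau y+s^2\Big(\frac{y^2}2-\frac{48y}\tau-16\kappa p\Big)\\&\ge\frac{s^2y^2}2-49\tau y-16\kappa\varepsilon^2.\end{aligned}$$

Minimizing over $y$ gives Eq. 12.

*Integration.* Let $Y_t=Z+sW_t$ for a standard matrix Brownian motion $W$, so that $Y_1$ has the law of $Z+\Xi$. Let $\vartheta$ be the first time at which $\|sW_t\|=1/4$. Up to $\vartheta$, the process stays in a compact set where $h$ is smooth and Eq. 12 holds. Itô's formula gives

$$\mathbb E\,h(\vartheta\wedge1,Y_{\vartheta\wedge1})\ge h(0,Z)-16\kappa\varepsilon^2-C\tau^2/s^2.$$

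Lévy's maximal inequality and Eq. 8 give $\mathbb P(\vartheta\le1)\le2\,\mathbb P(\|sW_1\|\ge1/4)\le2e^{-1/(128s^2)}$. The matrix $Y_1$ has full rank almost surely, and at every full-rank matrix

$$|h|\le\kappa\big(1+\log(6/\tau^2)\big)\le s^{-2}\big(1+\log(6/s^2)\big).$$

Removing the stopping therefore changes the expectation by at most an absolute constant. This is absorbed by $C\tau^2/s^2$, because $\tau\ge s$. □

### B.7 Proof of Theorem 4.5

Fix a sign. Let $\Psi_k=F_\pm(\mathrm{orth}(Z_{k+1}),B_k)$ and $d_k=\|\phi(B_k^\top B_k)-\phi(B_{k-1}^\top B_{k-1})\|$. Lemmas 4.2 and 4.3 give, on every sample path,

$$\Psi_k\ge H_\pm(Q_k,B_{k-1})+r_k^\pm-C\kappa d_k/\tau.$$

The pair $(Z_k,B_{k-1})$ is $\mathcal F_{k-1}$-measurable, so Lemma 4.4 applies conditionally. Hence

$$\mathbb E\,r_k^\pm\le\mathbb E\Psi_k-\mathbb E\Psi_{k-1}+16\kappa\varepsilon^2+C\tau^2/s^2+C\kappa\,\mathbb Ed_k/\tau.$$

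Sum over $k$ and over both signs. Using Eq. 5, $|\Psi_k|\le\kappa\log(2/\tau^2)$ and $\kappa s^2=\eta\varepsilon^2$, we get

$$\frac1n\sum_{k=1}^n\mathbb E\,\mathcal E^\phi_k\le C\Big[\varepsilon^2+\frac{\tau^2}{\eta\varepsilon^2}+\frac\delta\tau+\frac{\log(2/\tau^2)}n\Big].$$

Choose $\tau=\max\{s,(\eta\varepsilon^2\delta)^{1/3}\}$. Then $\tau^2/(\eta\varepsilon^2)\le1/\kappa+\gamma$ and $\delta/\tau\le\gamma$, which proves Eq. 6.

For a $\delta$-slow sequence and $\phi=\min\{\lambda,1\}$, we have $d_k\le2\delta$. For $\phi=\lambda/(\lambda+\nu^2)$, let $\mathcal H=\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. The matrix $\phi(B^\top B)$ is a diagonal block of $I-\frac\nu2[(\nu+\mathrm i\mathcal H)^{-1}+(\nu-\mathrm i\mathcal H)^{-1}]$. The resolvent identity then gives $d_k\le\|B_k-B_{k-1}\|/\nu$. □

### B.8 Proof of Theorem 4.6

*Step 1: the term $\varepsilon^2$.* Take the constant buffer $B=\frac12(I+VV^\top)$, with $V\in\mathbb R^{p\times\kappa}$ orthonormal, and put $Y=Z_k+\Xi_k$. Then

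$$\kappa\,\mathcal E_k=\frac34\|V_\perp^\top P_k\|_F^2\ge\frac3{16}\,\frac{\|V_\perp^\top Y\|_F^2}{\|Y\|^2}.$$

Given the past, $V_\perp^\top Y$ is a shifted Gaussian matrix with $N=\kappa(p-\kappa)\ge36$ entries. Shifting a centered Gaussian cannot increase the probability of a centered ball (Anderson's inequality). Chebyshev's inequality therefore gives $\mathbb P(\|V_\perp^\top Y\|_F^2\le Ns^2/2)\le8/N$.

By Eq. 8, $\|Y\|\le5/4$ except with probability $e^{-2p}$. Since $Ns^2\ge\kappa\varepsilon^2/2$, we conclude that $\mathbb E\,\mathcal E_k\ge c\varepsilon^2$. This proves the theorem unless $\min\{1,\gamma\}\ge2^{15}\varepsilon^2$, which we now assume.

*Step 2: the adversary.* Put

$$a=\tfrac1{32}\min\{1,\gamma\},\qquad x_\star=16\sqrt{\eta\varepsilon^2/a},\qquad L=\lceil2a/\delta\rceil.$$

Then $x_\star\le1/2$, $L\le2/\delta$, and $5a^2x_\star=80\sqrt{a^3\eta\varepsilon^2}\le\delta/2$.

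Time is divided into cycles of $2L$ steps, indexed locally by $j$. Set

$$B_j=(1-a)I+a_jV_jV_j^\top,\qquad a_j=a\min\{j,2L-j\}/L.$$

Each cycle begins and ends at $(1-a)I$. We may therefore choose a new orthonormal $V_0$ with $V_0^\top Z_1=0$ for each cycle.

Let $U_j=\mathrm{orth}(Z_j)$. The overlap matrices before and after rounding are $N_j=V_{j-1}^\top U_j$ and $M_j=V_{j-1}^\top Q_j$. Call step $j$ *good* if $\|U_j^\top\Xi_j\|\le1/4$ and $\|M_j\|\le x_\star$. If steps $1,\ldots,j$ are all good, set

$$V_j=\mathrm{orth}\big((I+(\beta-1)Q_jQ_j^\top)V_{j-1}\big),\qquad\beta=(1-a)^4.$$

Otherwise set $V_j=V_{j-1}$. Unlike the adversary of Proposition 2.1, this one removes only a small fraction of the overlap at each step, which lets successive rounding errors cancel each other.

By Section B.1, the projector onto $V_j$ moves by at most $(1-\beta)x_\star/\sqrt{1-x_\star^2}\le5ax_\star$. Hence $\|B_j-B_{j-1}\|\le a/L+5a^2x_\star\le\delta$ on every sample path.

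*Step 3: the effect of good steps.* Suppose that steps $1,\ldots,j$ are good. The update of $V_j$ multiplies the tangents by $\beta$, and each multiplication by $B_j$ multiplies them by at most $(1-a)^{-1}$. After the first multiplication, $\|V_j^\top P_j\|\le1/2$. Consequently

$$\mathcal E_j=\big[(1-a+a_j)^2-(1-a)^2\big]\big(1-\|V_j^\top P_j\|_F^2/\kappa\big)\ge\tfrac34a_j. \tag{16}$$

After the second multiplication, the total factor is at most $(1-a)^2$. Eq. 9 then gives

$$\sigma_i(N_{j+1})\le(1-a)\,\sigma_i(M_j)\qquad\text{for all }i. \tag{17}$$

*Step 4: all steps of a cycle are good with probability at least $1/2$.* Let $\mathcal C$ be the class of convex Lipschitz functions on $\mathbb R^{\kappa\times\kappa}$ that are invariant under left and right orthogonal multiplication. Such a function is convex and even in each singular value, and so is nondecreasing in each. Let $\Gamma$ be an independent standard Gaussian matrix. The class $\mathcal C$ is closed under scaling of the argument and under $f\mapsto\mathbb Ef(\cdot+t\Gamma)$.

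Let $\widehat N_j$ equal $N_j$ if all steps before $j$ are good, and zero otherwise. Let $\widehat M_j$ equal $M_j$ if, in addition, $\|U_j^\top\Xi_j\|\le1/4$, and zero otherwise.

Given the past, $U_j^\top\Xi_j$ and $\Xi^\perp:=(I-U_jU_j^\top)\Xi_j$ are independent. When $\|U_j^\top\Xi_j\|\le1/4$, the matrix $S_j=U_j^\top(Z_j+\Xi_j)$ satisfies $\|S_j^{-1}\|\le4$. In that case $Q_j$ has the range of $U_j+\Xi^\perp S_j^{-1}$, whose singular values are at least one. So $M_j$ equals

$$N_j+V_{j-1}^\top\Xi^\perp S_j^{-1}$$

multiplied on the right by a contraction. Given the past and $S_j$, the second summand is a centered Gaussian with covariance at most $16s^2I$. Adding the missing independent Gaussian and applying Jensen's inequality yields

$$\mathbb Ef(\widehat M_j)\le\mathbb Ef(\widehat N_j+4s\Gamma)\qquad(f\in\mathcal C).$$

On the event where $\widehat M_j$ was set to zero, we used that $f$ is smallest at zero.

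Since $\widehat N_1=0$, Eq. 17 and induction show that $\mathbb Ef(\widehat M_j)\le\mathbb Ef(v_j\Gamma)$ for all $f\in\mathcal C$, where $v_0=0$ and $v_j^2=(1-a)^2v_{j-1}^2+16s^2$. In particular, $v_j\le v:=4s/\sqrt a$.

Note that $x_\star=4v\sqrt\kappa$, and take $f(M)=\max\{\|M\|/v-3\sqrt\kappa,0\}$. Markov's inequality and Eq. 7 give

$$\mathbb P(\|\widehat M_j\|>x_\star)\le\mathbb Ef(v\Gamma)\le\int_{\sqrt\kappa}^\infty e^{-t^2/2}\,dt\le e^{-\kappa/2}.$$

Summing over the first step that is not good, and using Eq. 8, the failure probability is at most

$$2L\big(e^{-\kappa/2}+e^{-2p}\big)\le(8/\delta)e^{-\kappa/2}\le1/2.$$

The heights $a_j$ average $a/2$ over a cycle. By Eq. 16, the expected mean excess of every cycle is at least $3a/16$. Under the assumption made in Step 1, this is at least $c\min\{1,\varepsilon^2+\gamma\}$. □

### B.9 Proofs of Corollaries 4.7 and 5.1

*Corollary 4.7.* We have $6/\sqrt\delta\ge2\log(16/\delta)$ on $(0,1]$, so Theorem 4.6 applies. Moreover,

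$$\varepsilon^2+\gamma\ge(\varepsilon^2)^{1/4}\gamma^{3/4}=\sqrt\delta\,\eta^{-1/4}\ge1/\kappa.$$

The term $1/\kappa$ in Eq. 6 is therefore absorbed, and $\mathcal E_k\le1$ supplies the minimum with one. At $\varepsilon=\varepsilon_\star$, both $\varepsilon^2$ and $\gamma$ equal $\sqrt\delta\,\eta^{-1/4}$. □

*Corollary 5.1(i).* Use the construction of Section B.2 with $\delta=\alpha$, $\varepsilon=\alpha/2$, $Z_1=Q_1$, $\Xi_1=0$, and $Z_k=R_{k-1}$ for $k\ge2$. It has $a=1/2$. The buffers are produced by $g_1=B_1$ and

$$g_k=B_{k-1}+\frac{B_k-B_{k-1}-(1-\alpha)e_{k-1}}\alpha,$$

and these gradients have norm at most $3$. □

*Corollary 5.1(ii).* By induction, $\|B_k\|\le\alpha/2+(1-\alpha)(1+\alpha/2)\le1$. For $k\ge2$,

$$\|B_k-B_{k-1}\|\le\alpha\|g_k-B_{k-1}\|+\|e_{k-1}\|\le2\alpha.$$

The rounding in Eq. 3 satisfies Assumption 4.1. Apply Theorem 4.5 with $\delta=2\alpha$, taking $B_1$ as the initial buffer. This gives the claim when $(\alpha^2/\eta)^{1/8}\le1/16$. Otherwise $\sqrt\alpha\,\eta^{-1/4}>1/256$, and the claim follows from $\mathcal E_k\le1$. □
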